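\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{A short convergence proof for surrogate losses\\
in hidden monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate losses turn a variational inequality (VI) over the outputs of a model into a sequence of least-squares problems over its parameters.
\citet{dorazio2025} proved that, for strongly monotone and Lipschitz operators, cutting the suboptimality of each surrogate by a suitable constant factor gives linear convergence.
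Their proof compares every iterate with an exact projected gradient step.
We give a simpler proof of the full theorem that never projects onto the set of outputs: shrink the new iterate toward the solution, evaluate the surrogate there, and apply the Cauchy--Schwarz inequality once.
The argument (1) needs no auxiliary lemma or outside convergence result, (2) yields the exact worst-case contraction factor, and (3) uses convexity only along segments that end at the solution.
A variant of it keeps the same rate when the solution lies on the boundary.
\end{abstract}

\section{Introduction}

Learning problems such as min-max training and policy evaluation ask for an equilibrium rather than for the minimizer of a loss.
They can be badly behaved in the parameters of a model and still be monotone in its outputs.
For a model $g:\reals^d\to\reals^n$ and an operator $F$ on its outputs, the task is the variational inequality (VI)
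\begin{equation}\label{eq:vi}
\text{find } z_\ast\in\Z \text{ with } \inner{F(z_\ast)}{y-z_\ast}\ge 0 \text{ for all } y\in\Z,
\qquad \Z=\operatorname{cl} g(\reals^d).
\end{equation}
\citet[Algorithm~1]{dorazio2025} solve it by repeated regression.
At the output $z_t=g(\theta_t)$ they fix the target $z_t-\eta F(z_t)$, and run any optimizer on the squared distance to this target until its suboptimality is at most $\alpha^2$ times the initial value.
Their main theorem states that $z_t\to z_\ast$ linearly when $\alpha$ and $\eta$ are small enough.

If $\Z=\reals^n$, the stopping rule places $z_{t+1}$ close to the target, and the theorem follows from the triangle inequality.
The difficulty is the constraint, since the target may be out of the model's reach.
The original proof therefore projects the target onto $\Z$, shows that $z_{t+1}$ is close to the projection, and calls on the theory of the projected gradient method.
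Our observation is that the best point of $\Z$ is not needed.
If $z_{t+1}$ were much farther from $z_\ast$ than the target is, then moving it straight toward $z_\ast$ would lower the loss by more than the stopping rule allows.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of the main theorem.}
We prove Theorem~3.2 of \citet{dorazio2025}, with its hypotheses and constants, from one explicit comparison point.
The entire proof is in Appendix~\ref{app:main} and uses no other result of this paper.
\item \textbf{The stochastic case.}
Their stochastic theorem follows in a few lines from the unconstrained form of the same one-step bound, with slightly better constants.
\item \textbf{Weaker assumptions on the constraint.}
The proof applies unchanged to sets that are star-shaped about the solution.
With one more term in the potential, it also covers solutions outside the relative interior (Section~\ref{sec:star}).
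\end{itemize}

\section{Background and Related Work}

\paragraph{Notation.}
Inner products and norms are Euclidean.
The closure and relative interior of a set are written $\operatorname{cl}$ and $\operatorname{ri}$.
A set is \emph{star-shaped about} $z_\ast$ if it contains the segment from $z_\ast$ to each of its points.
The projection onto a closed convex $\Z$ is $\Pi$; it appears only in our account of earlier work.

\paragraph{Surrogate losses.}
Regression on a gradient step in output space was used for minimization by \citet{johnson2020}, \citet{vaswani2021} and \citet{lavington2023}, and was carried over to VIs by \citet{dorazio2025}.
For a stepsize $\eta>0$ and $z_t=g(\theta_t)$, the surrogate and its optimal value are
\begin{equation}\label{eq:surr}
\ell_t(\theta)=\tfrac12\|g(\theta)-z_t+\eta F(z_t)\|^2,
\qquad \ell_t^\ast=\inf_{\theta\in\reals^d}\ell_t(\theta).
\end{equation}

\begin{definition}[$\alpha$-descent]\label{def:alpha}
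For $\alpha\in[0,1)$, a sequence $\{\theta_t\}_{t\ge1}$ satisfies \emph{$\alpha$-descent} if, for every $t$,
\begin{equation}\label{eq:alpha}
\ell_t(\theta_{t+1})-\ell_t^\ast\le\alpha^2\big(\ell_t(\theta_t)-\ell_t^\ast\big).
\end{equation}
\end{definition}

The definition is due to \citet{dorazio2025}.
It is the exit test of their inner loop, so the iterates of their algorithm satisfy it.

\paragraph{Inexact projections and relative errors.}
In constrained minimization, asking for a fixed fraction of the optimal decrease in a projection subproblem goes back at least to \citet{birgin2003}; see also \citet{ferreira2021}.
When $\Z=\reals^n$, condition \eqref{eq:alpha} says that $F(z_t)$ is used with relative error at most $\alpha$.
\citet{vasin2025} analyse unconstrained gradient descent-ascent under such errors, and show that $\mu/L$ is the exact threshold on $\alpha$ for worst-case linear convergence.
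\citet{dorazio2026} obtain finer guarantees for linear models whose inner loop is gradient descent.
Neither result covers a general convex $\Z$ with an arbitrary inner optimizer.
For that statement, the original proof is the only earlier one we know.

\section{Convergence analysis without projecting onto $\Z$}

We keep the hypotheses of \citet[Assumption~3.1]{dorazio2025}.

\begin{assumption}\label{as:vi}
(a) The set $\Z$ is convex, and \eqref{eq:vi} has a solution $z_\ast\in\operatorname{ri}\Z$.
(b) There are constants $0<\mu\le L$ such that, for all $x,y\in\Z$,
\[
\inner{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2,
\qquad \|F(x)-F(y)\|\le L\|x-y\|.
\]
\end{assumption}

The ordering $\mu\le L$, which the original proof also uses, is automatic once $\Z$ has two points.
Throughout we write
\[
\kappa=\sqrt{1-2\eta\mu+\eta^2L^2},
\qquad \gamma=\kappa+\alpha\eta L .
\]

\subsection{Convergence and tightness in the deterministic case}

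\paragraph{Convergence.}
The following is Theorem~3.2 of \citet{dorazio2025}, together with the one-step bound \eqref{eq:step}, which is implicit in their proof.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Suppose that Assumption~\ref{as:vi} holds and that $\{\theta_t\}$ satisfies $\alpha$-descent. Then, for every $t$,
\begin{equation}\label{eq:step}
\|z_{t+1}-z_\ast\|\le\gamma\|z_t-z_\ast\|.
\end{equation}
Let $\rho=1-2\eta(\mu-\alpha L)+(1+\alpha^2)\eta^2L^2$. Whenever $\rho<1$,
\[
\|z_{t+1}-z_\ast\|^2\le\rho^t\|z_1-z_\ast\|^2 .
\]
The conditions $\alpha<\frac{\mu}{L}$ and $\eta<\frac{2(\mu-\alpha L)}{(1+\alpha^2)L^2}$ ensure $\rho<1$.
The conditions $\alpha\le\frac{\mu}{2L}$ and $\eta=\frac{2\mu}{5L^2}$ ensure $\rho\le1-\frac{\mu^2}{5L^2}$.
\end{restatable}

The proof first normalizes to $z_\ast=0$ and $F(0)=0$.
If the new iterate $x$ is longer than the target $v$, it shrinks $x$ to the point $sx$ that has the same length as $v$.
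This point lies in $\Z$, and
\begin{equation}\label{eq:idea}
\|x-v\|^2-\|sx-v\|^2\ \ge\ (\|x\|-\|v\|)^2 .
\end{equation}
By $\alpha$-descent the left side is at most $\alpha^2\eta^2\|F(z_t)\|^2$, and \eqref{eq:step} follows.

\paragraph{Comparison with the original proof.}
The argument of \citet[Appendix~A]{dorazio2025} is built around $p=\Pi(z_t-\eta F(z_t))$ and has five parts:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the point $p$ exists, its loss is $\ell_t^\ast$, and the loss grows quadratically on $\Z$ away from $p$ (their Remark~A.1);
\item $F(z_\ast)$ is orthogonal to $\Z-z_\ast$ (in the proof of their Lemma~A.2);
\item the initial suboptimality is expanded in terms of $p$ and bounded by Young's inequality, which controls $\|z_{t+1}-p\|$ (their Lemma~A.2);
\item $\|p-z_\ast\|\le\kappa\|z_t-z_\ast\|$, cited from \citet[Theorem~12.1.2]{facchinei2003}, which rests on the nonexpansiveness of $\Pi$, the fixed-point form of the VI, and the expansion of a square;
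\item the estimates (iii) and (iv) are combined through $p$.
\end{enumerate}
We keep their observation (ii) and the textbook expansion inside (iv), and prove both in place.
All the rest is replaced by \eqref{eq:idea}, which takes one line to check.
That inequality is itself classical, being the Pythagorean inequality for the radial retraction onto a ball.
What we add is its use here: in place of projecting the target onto $\Z$, we rescale the iterate.
This is more than a compression of (i)--(v), because the new proof remains valid on non-convex sets where the quadratic growth in (i) and the nonexpansiveness in (iv) are false (Section~\ref{sec:star}).

\paragraph{Tightness.}
Nothing is lost by the shorter route.
The example behind the next statement is the familiar scaled rotation, of the kind used for the exact forward step by \citet{ryu2019} and for divergence by \citet[Proposition~3.3]{dorazio2025}.

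\begin{restatable}{proposition}{PropTight}\label{prop:tight}
For all $0<\mu\le L$, $\eta>0$ and $\alpha\in[0,1)$, some problem satisfying Assumption~\ref{as:vi} has an $\alpha$-descent sequence with $z_1\ne z_\ast$ and equality in \eqref{eq:step} at every step.
\end{restatable}

\subsection{The stochastic case without constraints}\label{sec:stoch}

Let $\Z=\reals^n$.
At step $t$ we draw an independent copy $\xi_t$ of a random variable $\xi$, where $\E F_\xi(z)=F(z)$ for all $z$, and we form the surrogate \eqref{eq:surr} with $\hat F_t=F_{\xi_t}(z_t)$ in place of $F(z_t)$.
Its infimum is zero, so the $\alpha$-expected descent condition of \citet{dorazio2025} reads
\begin{equation}\label{eq:exp-alpha}
\E_t\|z_{t+1}-z_t+\eta\hat F_t\|^2\le\alpha^2\eta^2\|\hat F_t\|^2 ,
\end{equation}
where $\E_t$ conditions on the past and on $\xi_t$.
Their noise assumption, taken from \citet{loizou2021}, is
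\begin{equation}\label{eq:noise}
\E\|F_\xi(z)\|^2\le2L\inner{F(z)}{z-z_\ast}+2\sigma^2
\quad\text{for all } z,
\qquad \sigma^2=\E\|F_\xi(z_\ast)\|^2 .
\end{equation}

\begin{restatable}{theorem}{ThmStoch}\label{thm:stoch}
Suppose that Assumption~\ref{as:vi} holds with $\Z=\reals^n$, that \eqref{eq:exp-alpha} and \eqref{eq:noise} hold, and that $\eta\le\frac1{4L}$. Then
\[
\E\,\tfrac12\|z_{t+1}-z_\ast\|^2\le(1+\alpha^2)(1-\eta\mu)\,\E\,\tfrac12\|z_t-z_\ast\|^2+2(1+\alpha^2)\eta^2\sigma^2 .
\]
\end{restatable}

This implies Theorem~3.6 of \citet{dorazio2025}.
That result takes $c\ge2(1+\alpha^2)$ and the smaller range $\eta\le\frac1{2(1+c)L}$, and has the weaker factor $1-\eta\mu+\alpha^2$ and noise term $(1+c)\eta^2\sigma^2$.

\section{A Star-Shaped Perspective}\label{sec:star}

\citet{dorazio2025} leave open whether the convexity of $\Z$ can be relaxed.
Our proof uses it only to know that the segment from $z_\ast$ to $z_{t+1}$ lies in $\Z$.
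Theorem~\ref{thm:main} therefore holds, with the same proof, when $\Z$ is only star-shaped about the solution $z_\ast\in\operatorname{ri}\Z$.
One such set is $\{(a,b):\min(a,b)\le1\}$ with $z_\ast=0$.
Here the target $(2,2)$ has two nearest points, so both quadratic growth and nonexpansiveness fail.

The relative interior hypothesis cannot simply be deleted from Theorem~\ref{thm:main}.
Take $g(a,b)=(a,b^2)$, $F(z)=z+(0,1)$ and $\eta=1$, so that $\Z$ is the upper half-plane, $z_\ast=0$, and every target is $(0,-1)$.
For $\alpha>0$, the step from $(0,\varepsilon)$ to $(\alpha\sqrt{2\varepsilon+\varepsilon^2},0)$ satisfies \eqref{eq:alpha}, and it multiplies the distance to $z_\ast$ by a factor that is unbounded as $\varepsilon\downarrow0$.
Shrinking toward the solution nevertheless gives the same rate, once the distance is corrected by a linear term.

\begin{restatable}{theorem}{ThmStar}\label{thm:star}
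Let $z_\ast$ solve \eqref{eq:vi}, let $\Z$ be star-shaped about $z_\ast$, and let Assumption~\ref{as:vi}(b) hold. Put
\[
V(y)=\|y-z_\ast\|^2+2\Big(\eta+\frac{\alpha\kappa}{L}\Big)\inner{F(z_\ast)}{y-z_\ast}.
\]
Every $\alpha$-descent sequence satisfies $V(z_{t+1})\le\gamma^2V(z_t)$, and hence $\|z_{t+1}-z_\ast\|^2\le\gamma^{2t}V(z_1)$.
\end{restatable}

This covers, for instance, strongly monotone games over softmax strategies whose equilibrium lacks full support.

\section{Conclusion}

Linear convergence under $\alpha$-descent follows from comparing each iterate with a shrunken copy of itself.
The comparison recovers the theorem of \citet{dorazio2025} in full, with no appeal to the projected gradient method, and it extends to star-shaped constraints and boundary solutions.
Like the original theorem, these results count outer iterations; the cost of reaching \eqref{eq:alpha} depends on the model and on the inner optimizer.

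\appendix
\section{Proofs}

\subsection{The main theorem}\label{app:main}

\ThmMain*

\begin{proof}
\emph{Normalize.}
Translate so that $z_\ast=0$.
If $y\in\Z$, then $-\varepsilon y\in\Z$ for small $\varepsilon>0$ because $0\in\operatorname{ri}\Z$, and \eqref{eq:vi} at these two points gives $\inner{F(0)}{y}=0$.
Replacing $F$ by $F-F(0)$ therefore shifts each $\ell_t$ by a constant, which affects neither \eqref{eq:alpha} nor $\mu$ and $L$.
So assume $F(0)=0$.

\emph{Shrink.}
Write $z=z_t$, $x=z_{t+1}$ and $v=z-\eta F(z)$. We claim that
\begin{equation}\label{eq:key}
\|x\|\le\|v\|+\alpha\eta\|F(z)\|.
\end{equation}
We may assume $\|x\|>\|v\|$. Put $s=\|v\|/\|x\|\in[0,1)$.
By convexity $sx$ lies in $\Z$, so it is a limit of model outputs, and $0\le2\ell_t^\ast\le\|sx-v\|^2$.
Using \eqref{eq:alpha}, and then the Cauchy--Schwarz inequality $\inner{x}{v}\le s\|x\|^2$, we get
\begin{align*}
\alpha^2\eta^2\|F(z)\|^2=2\alpha^2\ell_t(\theta_t)
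&\ge\|x-v\|^2-\|sx-v\|^2\\
&=(1-s^2)\|x\|^2-2(1-s)\inner{x}{v}
\ \ge\ (1-s)^2\|x\|^2=(\|x\|-\|v\|)^2 ,
\end{align*}
which proves \eqref{eq:key}.

\emph{Substitute.}
We have $\|F(z)\|\le L\|z\|$ and
$\|v\|^2=\|z\|^2-2\eta\inner{F(z)}{z}+\eta^2\|F(z)\|^2\le\kappa^2\|z\|^2$,
so \eqref{eq:key} gives \eqref{eq:step}.
If $\rho=\kappa^2+2\alpha\eta L+(\alpha\eta L)^2$ is less than $1$, then $\kappa<1$, so $\gamma^2\le\rho$, and the rate follows by iteration.
The stated bound on $\eta$ is the inequality $\rho<1$ rearranged.
Finally, $\alpha\le\frac{\mu}{2L}\le\frac12$ gives $\rho\le1-\eta\mu+\frac54\eta^2L^2$, which equals $1-\frac{\mu^2}{5L^2}$ at $\eta=\frac{2\mu}{5L^2}$.
\end{proof}

\subsection{The complementary results}

None of what follows is needed for Theorem~\ref{thm:main}.

\PropTight*

\begin{proof}
Identify $\reals^2$ with $\mathbb{C}$, let $g$ be the identity, and let $F(z)=\lambda z$ with $\lambda=\mu+i\sqrt{L^2-\mu^2}$.
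Assumption~\ref{as:vi} holds with $z_\ast=0$, and $\ell_t^\ast=0$.
Since $|1-\eta\lambda|=\kappa$, we can write $1-\eta\lambda=\kappa u$ with $|u|=1$.
Set $z_1=1$ and $z_{t+1}=\gamma uz_t$.
The target at step $t$ is $\kappa uz_t$, so
$2\ell_t(\theta_{t+1})=(\alpha\eta L)^2|z_t|^2=2\alpha^2\ell_t(\theta_t)$.
Thus \eqref{eq:alpha} holds, and $|z_{t+1}|=\gamma|z_t|$.
\end{proof}

\ThmStoch*

\begin{proof}
Translate so that $z_\ast=0$. Since $\Z=\reals^n$, we have $F(0)=0$.
Let $v=z_t-\eta\hat F_t$.
The triangle inequality in $L^2$ and \eqref{eq:exp-alpha} give the analogue of \eqref{eq:key}, to which we apply Cauchy--Schwarz:
\[
\E_t\|z_{t+1}\|^2\le\big(\|v\|+\alpha\eta\|\hat F_t\|\big)^2
\le(1+\alpha^2)\big(\|v\|^2+\eta^2\|\hat F_t\|^2\big).
\]
The last factor equals $\|z_t\|^2-2\eta\inner{\hat F_t}{z_t}+2\eta^2\|\hat F_t\|^2$.
By \eqref{eq:noise}, its mean over $\xi_t$ is at most
\[
\|z_t\|^2-2\eta(1-2\eta L)\inner{F(z_t)}{z_t}+4\eta^2\sigma^2
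\le(1-\eta\mu)\|z_t\|^2+4\eta^2\sigma^2 ,
\]
where we used $1-2\eta L\ge\frac12$ and strong monotonicity.
Take total expectations and divide by two.
\end{proof}

\ThmStar*

\begin{proof}
We may assume $\alpha>0$ and $\kappa>0$.
Indeed, the hypotheses persist when $\alpha$ is slightly increased and $\mu$ slightly decreased, and the conclusion is continuous in both.
Translate so that $z_\ast=0$, and put
\[
z=z_t,\quad x=z_{t+1},\quad w=z-\eta\big(F(z)-F(0)\big),\quad
h(y)=2\eta\inner{F(0)}{y},\quad \beta=\alpha\eta L .
\]
Then $h\ge0$ on $\Z$ by \eqref{eq:vi}, and $V(y)=\|y\|^2+(1+\alpha^2\kappa/\beta)h(y)$.
As in Appendix~\ref{app:main}, $\|w\|\le\kappa\|z\|$ and $\alpha\|z-w\|\le\beta\|z\|$.

Up to an additive constant, twice the surrogate at an output $y$ is $\|y-w\|^2+h(y)$.
Let $s=\kappa/\gamma\in(0,1)$.
Write \eqref{eq:alpha} as $\ell_t(\theta_{t+1})\le\alpha^2\ell_t(\theta_t)+(1-\alpha^2)\ell_t^\ast$, and bound $\ell_t^\ast$ by the value at $sx\in\Z$.
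The constants cancel, leaving
\[
\|x-w\|^2+h(x)\le\beta^2\|z\|^2+\alpha^2h(z)+(1-\alpha^2)\big(\|sx-w\|^2+s\,h(x)\big).
\]
In front of $\|sx-w\|^2$, enlarge $1-\alpha^2$ to $1/s$, and use
\[
\|x-w\|^2-\frac1s\|sx-w\|^2=(1-s)\|x\|^2-\frac{1-s}{s}\|w\|^2
\ge\frac{\beta}{\gamma}\|x\|^2-\beta\kappa\|z\|^2 .
\]
Since $1-(1-\alpha^2)s=(\beta+\alpha^2\kappa)/\gamma$, collecting terms gives
\[
\frac{\beta}{\gamma}\,V(x)\le\beta\gamma\|z\|^2+\alpha^2h(z).
\]
Now $\mu\le L$ implies $\kappa\ge1-\eta L$, so by Cauchy--Schwarz
\[
\alpha^2\le\alpha^2(\kappa+\eta L)^2=(\alpha\kappa+\beta)^2
\le(\kappa+\beta)(\alpha^2\kappa+\beta)=\beta\gamma\,(1+\alpha^2\kappa/\beta).
\]
As $h(z)\ge0$, we conclude that $\frac{\beta}{\gamma}V(x)\le\beta\gamma V(z)$, that is, $V(x)\le\gamma^2V(z)$.
Iterating and using $V(y)\ge\|y\|^2$ on $\Z$ gives the last claim.
\end{proof}

\end{document}
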